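# On the Out-of-Sample Validity of the Value-at-Risk Reported by Norm-Constrained Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A norm-constrained minimization of the value-at-risk (VaR) or the conditional value-at-risk (CVaR) returns a portfolio together with its in-sample VaR. We ask how large a buffer must be added to this figure so that it is breached out of sample, on average, with at most the nominal probability $1-\beta$. We assume $T$ independent and identically distributed bounded returns and $\beta\ge 1/2$, and we allow any number of assets. First, for every CVaR minimizer, a buffer of order $((1-\beta)T)^{-1/6}(\ln T)^{4/3}$ times the scale of the loss is sufficient. This follows from a generalization bound that improves on the tight uniform margin bounds and requires no stability of the minimizer. Second, the exponent $1/6$ cannot be improved. Third, for VaR minimizers, the worst-case buffer does not tend to zero. The upper bounds also apply to the tracking portfolio problem.

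**Keywords:** portfolio optimization; norm constraint; VaR (value-at-risk); CVaR (conditional value-at-risk); generalization error bound; tracking portfolio

## 1 Introduction

A portfolio optimized on historical data tends to look safer in sample than it is. Constraining the norm of the weight vector is a standard remedy (Jagannathan and Ma 2003, DeMiguel et al. 2009). Gotoh and Takeda (2011) justify this remedy for VaR and CVaR minimization through its connection with the $\nu$-support vector machine ($\nu$-SVM) of Schölkopf et al. (2000). They show that the loss exceeds the in-sample $\beta$-VaR by a margin $\gamma$ with probability at most $1-\beta$ plus a term of order $1/(\gamma\sqrt T)$, up to a logarithm. The number of assets does not enter the bound.

Their bound holds for all portfolios in the norm ball, and its CVaR version is deduced from its VaR version. It therefore gives no reason to prefer one model to the other. Moreover, it always exceeds $1-\beta$, which is the breach frequency that a backtest expects. This suggests a question about the portfolios that the two models actually select. *Is there a buffer, vanishing as $T$ grows, that restores the level $1-\beta$ exactly, and how small can it be?*

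Uniform bounds cannot answer this question. The margin bounds of Grønlund, Kamma and Larsen (2020) and Larsen and Schalburg (2025), the latter of which is tight, retain a positive term of order $1/(\gamma\sqrt T)$. So does the Rademacher bound of Lauer (2023) for soft-margin scenario programs.

Results that use optimality are of other kinds. The scenario approach certifies empirical CVaR solutions in terms of the dimension or of an observed number of support scenarios (Ramponi and Campi 2018, Arici et al. 2021, Campi and Garatti 2021). In high dimension, every observation can be a support scenario. Hanneke and Kontorovich (2026) obtain sharp bounds for the hard-margin SVM on separable data. For quantile regression, Bai et al. (2021) quantify the undercoverage in proportional asymptotics, and Gibbs, Cherian and Candès (2025) correct it, in one variant by a cross-validated additive adjustment. Finally, a strongly convex penalty makes the solution stable, and stability yields generalization and risk control (Bousquet and Elisseeff 2002, Angelopoulos 2026). A norm *constraint* provides no such stability, since it may be inactive and the minimizer need not be unique.

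Let $\Lambda$ be the product of the norm bounds on the portfolio and on the returns. For i.i.d. returns and $\beta\ge1/2$, the contributions of this paper are as follows:

- For every CVaR minimizer, the expected breach probability exceeds $1-\beta$ by at most a term of order $\Lambda^2(\ln T)^3/(\gamma^2T)$. In fact, the bound contains a term of order $T^{-1/2}$, up to a logarithm, with a *negative* sign.
- For large $(1-\beta)T$, the smallest buffer that is valid for CVaR minimization, over all distributions, linear constraints and numbers of assets, has order $\Lambda((1-\beta)T)^{-1/6}$, up to a factor $(\ln T)^{4/3}$.
- For VaR minimization, the corresponding buffer has order $\Lambda$, however large $T$ is.

To our knowledge, none of these statements has appeared before. The last one is a finite-sample counterpart of the observation of Embrechts, Schied and Wang (2022) that VaR is not robust under optimization.

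The paper is organized as follows. Section 2 describes the models, and Section 3 presents the bounds. Section 4 applies the upper bounds to index tracking and to other norms. Section 5 gives some concluding remarks. The proofs of the theorems are in the Appendix.

## 2 Norm-Constrained VaR and CVaR Minimization

### 2.1 Empirical VaR and CVaR

Let $Z_1,\dots,Z_T$ be independent observations from a distribution $P$. Each observation $z$ contains a return vector $R\in\mathbb R^n$, and $f(\pi,z)$ is the loss of the portfolio $\pi\in\Pi$. Throughout the paper,
$$\beta\in[1/2,1),\qquad \nu:=1-\beta,\qquad m:=\nu T\ge 1 .$$

The empirical VaR, $\alpha^T_\beta(\pi)$, is the smallest $\alpha$ that is exceeded by at most $m$ of the losses $f(\pi,Z_t)$. The empirical CVaR is
$$\phi^T_\beta(\pi):=\min_\alpha\Big\{\alpha+\frac1m\sum_{t=1}^T[f(\pi,Z_t)-\alpha]^+\Big\},\tag{1}$$
and the minimum is attained at $\alpha^T_\beta(\pi)$ (Rockafellar and Uryasev 2002). A *VaR minimizer* is a measurable rule that selects a minimizer of $\alpha^T_\beta$ over $\Pi$. A *CVaR minimizer* is defined in the same way with $\phi^T_\beta$.

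By a *standard model* we mean the setting of Gotoh and Takeda (2011):
$$\Pi=\{\pi: e_n^\top\pi=1,\ A\pi\le b,\ \|\pi\|_2\le C\}\neq\emptyset,\qquad f=-R^\top\pi,\qquad \|R\|_2\le B .$$
Here $e_n$ is the vector of ones, and we put $\Lambda:=BC$. The upper bounds hold under the following weaker condition.

**Assumption 1** *The set $\Pi$ is nonempty, compact and convex. There are a norm $\|\cdot\|$ and positive constants $B,C,\Lambda$ such that:*

*(a) some continuous function $\omega:\Pi\to[0,C^2/2]$ is 1-strongly convex with respect to $\|\cdot\|$;*

*(b) $\|R\|^*\le B$ in the dual norm, and $f(\pi,z)=g(R^\top\pi,z)$ with $g(\cdot,z)$ convex and 1-Lipschitz;*

*(c) $BC\le\Lambda$ and $|f|\le\Lambda$.*

A standard model satisfies Assumption 1 with $\omega=\frac12\|\pi\|_2^2$. The function $\omega$ only measures the size of $\Pi$ and is not part of the objective.

### 2.2 Breach Probability

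For a buffer $\gamma\geq0$, the *breach probability* of $\pi$ is
$$p_\gamma(\pi):=P\{z: f(\pi,z)>\alpha^T_\beta(\pi)+\gamma\}.\tag{2}$$
For a data-dependent portfolio $\hat\pi$, the mean $\mathbb E\,p_\gamma(\hat\pi)$ is the long-run breach frequency in a rolling-horizon backtest on i.i.d. data.

For comparison, consider a standard model and $\Lambda/\sqrt T\le\gamma\le\Lambda$. The bound of Larsen and Schalburg (2025) gives, at a fixed confidence level and for all $\pi\in\Pi$,
$$p_\gamma(\pi)\le \nu+O\Big(\frac\Lambda\gamma\sqrt{\frac{\nu\ln(\mathrm e/\nu)}T}+\frac{\Lambda^2\ln(\mathrm e\gamma^2T/\Lambda^2)}{\gamma^2T}\Big).\tag{3}$$

## 3 Generalization Error Bounds for the Minimizers

### 3.1 Upper Bounds for CVaR Minimization

**Theorem 1** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose that Assumption 1 holds and $0<\gamma\le\Lambda$. Then every CVaR minimizer $\hat\pi$ satisfies*
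$$\mathbb E\,p_\gamma(\hat\pi)\le \nu+c_1\frac{\Lambda^2(\ln T)^3}{\gamma^2T}-c_2\frac{\gamma}{\Lambda\ln T}\sqrt{\frac\nu T}.\tag{4}$$
*Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$p_\gamma(\hat\pi)\le\nu+c_1\sqrt{\frac{\nu}{\delta T}}+c_1\frac{\Lambda^2(\ln T)^3}{\gamma^2T}.\tag{5}$$

**Corollary 1** *There is an absolute constant $c_3$ such that, under Assumption 1, every CVaR minimizer satisfies $\mathbb E\,p_\gamma(\hat\pi)\le\nu$ whenever $\gamma\ge c_3\Lambda m^{-1/6}(\ln T)^{4/3}$.*

**Proof.** The last two terms of (4) cancel at $\gamma_0=(c_1/c_2)^{1/3}\Lambda m^{-1/6}(\ln T)^{4/3}$. If $\gamma_0\le\Lambda$, the claim follows because $p_\gamma$ is nonincreasing in $\gamma$. Otherwise $p_{2\gamma_0}=0$. Hence $c_3=2(c_1/c_2)^{1/3}$ suffices. □

See Appendix A for the proof of Theorem 1.

Let us examine how the parameters enter these bounds. In (3), the ratio $\Lambda/\gamma$ multiplies the leading term $T^{-1/2}$. In (5), it appears only in the lower-order term. For a CVaR minimizer, the price of a large norm bound $C$ is therefore of order $1/T$, up to logarithms.

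The negative term of (4) has the following interpretation. The number of observations in a fixed tail region fluctuates by about $\sqrt m$, while the number of in-sample breaches is held at $m$ or below. The solution must move to absorb this fluctuation, and its range is only about $\Lambda/\gamma$ buffer widths. As a result, at least about $\gamma\sqrt m/\Lambda$ tail observations lie within one buffer width of the threshold. They use up part of the allowance $m$, but their out-of-sample counterparts are not breaches. Balancing this gain against the overfitting term $\Lambda^2/\gamma^2$ gives the exponent $1/6$.

### 3.2 Lower Bounds for CVaR and VaR Minimization

The next theorem shows that the positive term of (4) is sharp up to logarithms in the range where it dominates.

**Theorem 2** *There is an absolute constant $c_4>0$ with the following property. Let $B,C>0$, $\Lambda=BC$ and*
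$$c_4^{-1}\Lambda m^{-1/2}\le\gamma\le c_4\Lambda m^{-1/6}.$$
*Then there is a standard model in which every CVaR minimizer satisfies*
$$\mathbb E\,p_\gamma(\hat\pi)\ge\nu+c_4\frac{\Lambda^2}{\gamma^2T}.$$

In contrast, a VaR minimizer can attain the square-root term of (3), up to the logarithm.

**Theorem 3** *There is an absolute constant $c_5>0$ with the following property. Let $B,C>0$, $\Lambda=BC$ and*
$$c_5^{-1}\Lambda m^{-1/2}\le\gamma\le c_5\Lambda .$$
*Then there is a standard model in which every VaR minimizer satisfies*
$$\mathbb E\,p_\gamma(\hat\pi)\ge\nu+c_5\frac\Lambda\gamma\sqrt{\frac\nu T}.$$

See Appendix B for the proofs. The models constructed there use the linear constraints $A\pi\le b$. Their distributions and numbers of assets depend on $T$, $\beta$, $\gamma$, $B$ and $C$.

### 3.3 The Smallest Valid Buffer

Fix $T,\beta,B,C$. Let $\gamma_{\rm CVaR}$ be the infimum of those $\gamma$ for which $\mathbb E\,p_\gamma(\hat\pi)\le\nu$ holds in all standard models and for all CVaR minimizers. Define $\gamma_{\rm VaR}$ in the same way. Corollary 1, Theorems 2 and 3, and the monotonicity of $p_\gamma$ answer the question posed in the Introduction.

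**Corollary 2** *If $m=(1-\beta)T$ exceeds an absolute constant, then*
$$c_4\,\Lambda m^{-1/6}\le\gamma_{\rm CVaR}\le c_3\,\Lambda m^{-1/6}(\ln T)^{4/3},\qquad c_5\,\Lambda\le\gamma_{\rm VaR}\le2\Lambda .$$

**Remark 1** *Some buffer is necessary even for CVaR minimization. For large $m$, the left endpoint in Theorem 2 gives a model with $\mathbb E\,p_0(\hat\pi)\ge(1+c_4^3)\nu$.*

## 4 Application to Tracking Portfolio and Other Norms

Let $z=(I,R)$, where $I$ is the return of a target index, and let $f=|I-R^\top\pi|$. Minimizing (1) then gives the norm-constrained CVaR deviation model of Gotoh and Takeda (2011), which is a constrained form of $\nu$-support vector regression. Assumption 1 holds with $\Lambda=B\sqrt{1+C^2}$ when $\|(I,R)\|_2\le B$ and $\Pi$ is as in a standard model.

**Corollary 3** *In this setting, every CVaR minimizer satisfies (4) and (5) for $0<\gamma\le\Lambda$. For a new observation $(I,R)$, with probability taken over both the sample and that observation,*
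$$\mathbb P\Big\{|I-R^\top\hat\pi|>\alpha^T_\beta(\hat\pi)+c_3B\sqrt{1+C^2}\,m^{-1/6}(\ln T)^{4/3}\Big\}\le1-\beta .$$

**Remark 2** *Other norm constraints are covered by changing $\omega$. Suppose that $f=-R^\top\pi$, $\|\pi\|_1\le C_1$, $\|R\|_\infty\le B_\infty$ and $n\ge3$. Take the $p$-norm with $p=1+1/\ln n$, and $\omega=\|\pi\|_p^2/(2(p-1))$. Then Assumption 1 holds with $\Lambda=\mathrm eB_\infty C_1\sqrt{\ln n}$. The short-sale constraint is the case $C_1=1$.*

**Remark 3** *Theorem 1 also holds for the minimizers of $\phi^T_\beta+\rho$ over $\Pi$, where $\rho$ is any fixed continuous convex function. This includes the robust counterpart of CVaR minimization, in which $\rho$ is a multiple of a norm. One adds $m\rho(\pi)$ to the objective (7) below, and this term cancels in every comparison in Appendix A.*

## 5 Concluding Remarks

Uniform bounds treat the norm-constrained VaR and CVaR models alike, but their solutions behave differently. For bounded i.i.d. returns and fixed $\beta\ge1/2$, the in-sample VaR of a CVaR minimizer becomes valid on average after a vanishing correction. For a VaR minimizer, no vanishing correction works for all distributions.

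Several limitations should be noted. Our constants are large, so the results identify rates and do not supply a numerical buffer for practice. A factor $(\ln T)^{4/3}$ separates the bounds on $\gamma_{\rm CVaR}$. The dependence on $\delta$ in (5) is polynomial, whereas it is logarithmic in the uniform bounds. Finally, $\beta$ and $C$ are fixed in advance, and the effect of tuning them on the same data remains to be studied.

## A Proof of Theorem 1

We compare the possibly unstable CVaR minimizer with a stable solution of a smoothed problem. The stability estimate follows Bousquet and Elisseeff (2002). The use of exchangeable dual weights is familiar from conformal quantile regression (see Gibbs, Cherian and Candès 2025). The covering argument follows Zhang (2002). The comparison inequality (12), which transfers the guarantee to the unstable solution, and Lemma 3 are the new steps.

Below, $c$ and $c'$ denote positive absolute constants that may change from line to line, and $Qg:=\int g\,dQ$.

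### A.1 A Smoothed Reference Solution

Note that $T\ge2$, and put $K:=4000\ln T$. Multiply all returns and losses by $K/\gamma$. The buffer then equals $K$, and
$$|f|\le L,\qquad BC\le L,\qquad\text{where } L:=K\Lambda/\gamma\ge K .$$
For $x=(\pi,\alpha)$, let $v(z;x):=f(\pi,z)-\alpha$. Let $h(s):=\ln(1+\mathrm e^s)$ and $\varphi:=h'$. We use the elementary relations
$$\begin{gathered}\varphi(a)-\varphi(b)=\varphi(a)(1-\varphi(b))(1-\mathrm e^{b-a}),\qquad 1-\varphi(a-s)\le \mathrm e^s(1-\varphi(a))\quad(s\ge0),\\ 0\le\varphi'\le1/4,\qquad \varphi'(a-1)\le\mathrm e\,\varphi'(a).\end{gathered}\tag{6}$$

Let $\varepsilon\in(0,1/16]$ be an absolute constant, to be fixed in the proof of Lemma 3, and let $\lambda:=4/\varepsilon$. For a distribution $Q$ of observations, let $x_Q=(\pi_Q,\alpha_Q)$ be the unique minimizer over $\Pi\times\mathbb R$ of
$$m\alpha+T\,Q\,h(v(\cdot;x))+r(x),\qquad r(x):=\lambda B^2\omega(\pi)+\tfrac\lambda2(\alpha-2L)^2.\tag{7}$$
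We write $x_S$ when $Q$ is the empirical distribution of a sample $S$ of size $T$.

**Lemma 1** *Write $v=v(\cdot;x_Q)$.*

*(i) $\alpha_Q\in[-L,2L]$ and $m-3\lambda L\le T\,Q\varphi(v)\le m$.*

*(ii) For every $x'=(\pi',\alpha')\in\Pi\times\mathbb R$, with $v'=v(\cdot;x')$,*
$$m(\alpha'-\alpha_Q)+T\,Q[\varphi(v)(v'-v)]+r(x')-r(x_Q)\ge0 .$$

*(iii) If $S$ and $S'$ differ in one observation, then $|v(z;x_S)-v(z;x_{S'})|\le\varepsilon$ for all $z$.*

**Proof.** (i) Stationarity in $\alpha$ gives $T\,Q\varphi(v)=m+\lambda(\alpha_Q-2L)$. If $\alpha_Q>2L$, the right-hand side exceeds $m$. But then $v<-L\le\ln\nu$, so $\varphi(v)<\nu$, a contradiction. Hence $\alpha_Q\le2L$ and $Q\varphi(v)\le\nu\le1/2$. This excludes $\alpha_Q<-L$, which would give $v>0$ everywhere.

(ii) Along the segment from $x_Q$ to $x'$, the convex functions $v(z;\cdot)$ and $r$ lie below their chords. Since $h$ is increasing, replacing them by their chords gives an upper bound on (7) that is exact at $x_Q$. Its derivative at $x_Q$ is therefore nonnegative.

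(iii) The objective is $\lambda$-strongly convex in the norm $|x|:=(B^2\|\pi\|^2+\alpha^2)^{1/2}$. Both $v(z;\cdot)$ and $h(v(z;\cdot))$ are $\sqrt2$-Lipschitz in this norm. Adding the two strong convexity inequalities gives $\lambda|x_S-x_{S'}|^2\le2\sqrt2\,|x_S-x_{S'}|$. Thus $v$ changes by at most $4/\lambda=\varepsilon$. □

Let $S$ and $S'$ be samples with a common part $J$. Put $v=v(\cdot;x_S)$ and $q=\varphi(v)$, and define $v',q'$ from $S'$. Adding two instances of Lemma 1(ii) gives
$$\sum_{J}(q-q')(v-v')\le\sum_{S'\setminus J}q'(v-v')+\sum_{S\setminus J}q(v'-v).\tag{8}$$
By (6), each term on the left is at least $4(q-q')^2$.

For the observed sample $S=(Z_1,\dots,Z_T)$, we write
$$v_t:=v(Z_t;x_S),\qquad q_t:=\varphi(v_t),\qquad\zeta:=\sum_tq_t(1-q_t).$$
The quantity $\zeta$ is a soft count of the observations near the threshold.

### A.2 A Uniform Bound with a Multiplicative Error

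**Lemma 2** *Let $x,x'\in\Pi\times[-L,2L]$ depend measurably on the sample, and put $u=v(\cdot;x)$ and $v=v(\cdot;x')$. Define*
$$\Xi:=T\,P\big[\mathbf 1\{u>K\}(1-\varphi(v-2))\big]-2\sum_t\mathbf 1\{u(Z_t)>K-2\}\big(1-\varphi(v(Z_t)-4)\big).$$
*Then $\mathbb E\,\mathrm e^{4\Xi/9}\le\exp(cL^2\ln T)$.*

**Proof.** Let $Z_1',\dots,Z_T'$ be an independent copy of the sample. Let $\mathcal V$ consist of the $2T$ return vectors and their negatives. For $s_1,s_2,\ldots\in\mathcal V$, put
$$\pi_i:=\arg\min_{\pi\in\Pi}\{4B^2\omega(\pi)+(s_1+\dots+s_i)^\top\pi\},\qquad i\ge0 .$$
The regret bound for follow-the-regularized-leader (Shalev-Shwartz 2012, Theorem 2.11) is the range of the regularizer plus $iB^2/\mu$, where $\mu$ is its modulus of strong convexity. Here $\mu=4B^2$, so
$$\sum_{l=1}^is_l^\top(\pi_{l-1}-\pi)\le2L^2+i/4\qquad\text{for all }\pi\in\Pi .$$
Given $\pi$, choose $s_l$ with $s_l^\top(\pi_{l-1}-\pi)>1/2$ for as long as this is possible. The process stops within $8L^2$ steps. Hence a set of at most $(4T+1)^{8L^2}$ portfolios approximates every $\pi\in\Pi$ within $1/2$ on all $2T$ returns.

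Rounding also $\alpha$ to an integer, we obtain functions $u^0,v^0$ that are within $1$ of $u,v$ on the $2T$ observations. The function
$$g^0:=\mathbf 1\{u^0>K-1\}(1-\varphi(v^0-3))$$
lies between the two functions in the definition of $\Xi$ at these observations. It belongs to a class $\mathcal G$ that depends only on the unordered set of observations, and $\ln|\mathcal G|\le cL^2\ln T$. By Jensen's inequality,
$$\mathbb E\,\mathrm e^{\eta\Xi}\le\mathbb E\sum_{g^0\in\mathcal G}\exp\Big(\eta\sum_t\big(g^0(Z'_t)-2g^0(Z_t)\big)\Big),\qquad\eta=4/9 .$$
Now swap each pair $(Z_t,Z_t')$ independently with probability $1/2$. For $a,b\in[0,1]$,
$$\tfrac12\big(\mathrm e^{\eta(a-2b)}+\mathrm e^{\eta(b-2a)}\big)\le\exp\big(-\tfrac\eta2(a+b)+\tfrac98\eta^2(a-b)^2\big)\le1 .$$
So each summand has mean at most one over the swaps. □

### A.3 Observations near the Threshold

**Lemma 3** *For a suitable absolute constant $\varepsilon$, one has $\mathbb E\zeta\ge c\sqrt m/L-c'L^2$.*

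**Proof.** We may assume $\sqrt m\ge ML^2$, where $M$ is a large constant depending only on $\varepsilon$, since otherwise the right-hand side can be made negative. We may also assume $\mathbb E\zeta\le\sqrt\varepsilon\,m$, since otherwise the claim is immediate. For large $M$, we have $3\lambda L\le\sqrt\varepsilon\,m$.

*Step 1: a fixed tail region predicts the weights $q_t$.* Let $v^*=v(\cdot;x_P)$, $a=\varphi(v^*)$ and $p=Pa$. Lemma 1(i) gives $m-3\lambda L\le pT\le m$. A subscript $t$ denotes evaluation at $Z_t$. Adding Lemma 1(ii) for $x_S$ and for $x_P$ gives
$$\sum_tq_t(v_t-v_t^*)\le T\,P[a\,(v(\cdot;x_S)-v^*)].$$
By Lemma 1(iii), the mean of the right-hand side is at most $\mathbb E\sum_ta_t(v_t-v^*_t)+\varepsilon m$. Therefore
$$\mathbb E\sum_t(q_t-a_t)^2\le\tfrac14\,\mathbb E\sum_t(q_t-a_t)(v_t-v_t^*)\le\varepsilon m/4 .$$

Attach to each observation, independently, a mark $\chi_t\in\{0,1\}$ with $\mathbb P\{\chi_t=1\mid Z_t\}=a_t$. Then
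$$\mathbb E\sum_t|\chi_t-q_t|=\mathbb E\sum_t\big[2q_t(1-q_t)+2q_t(q_t-a_t)+(a_t-q_t)\big].$$
The Cauchy–Schwarz inequality and Lemma 1(i) give
$$\mathbb E\sum_t|\chi_t-q_t|\le2\mathbb E\zeta+\sqrt\varepsilon\,m+3\lambda L\le4\sqrt\varepsilon\,m.\tag{9}$$

*Step 2: conditioning on the number of marks.* Let $N=\sum_t\chi_t$, which is binomial with variance in $[m/4,m]$. Put $\sigma=\lceil\sqrt m\rceil$. Let $\mathcal I$ consist of the $2\sigma$ consecutive integers starting at $\lceil pT\rceil$, and let $\mathcal I_0$ be its first half. For $j\in\mathcal I$, both $j$ and $T-j$ are at least $m/2$. By Stirling's formula,
$$\mathbb P\{N=j\}\ge c_0/\sigma\qquad(j\in\mathcal I),$$
where $c_0$ is absolute and does not depend on $\varepsilon$.

Given $N=j$, the sample consists of $j$ independent draws from $P_1=aP/p$ and $T-j$ from $P_0=(1-a)P/(1-p)$. Under this conditioning, let $b_j$ and $b_j'$ be the mean weights $q_t$ of a marked and of an unmarked observation. Let $\zeta_j$ be the conditional mean of $\zeta$. By (9),
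$$\sum_{j\in\mathcal I}(1-b_j+b_j')\le8\sqrt\varepsilon\,\sigma/c_0\le\sigma/4,\tag{10}$$
where we now fix $\varepsilon$ small enough for the last inequality.

*Step 3: changing the number of marks.* Let $\Delta=\lfloor\sigma/(32L)\rfloor$. For large $M$, we have $\Delta\ge\sigma/(64L)\ge12\lambda L$. Fix $j\in\mathcal I_0$, and let $S$ be a sample conditioned on $N=j$. Obtain $S'$ by replacing $\Delta$ of its $P_0$-draws with fresh $P_1$-draws. We use the notation of (8). By Lemma 1(i), the total weights of $S$ and $S'$ differ by at most $3\lambda L$, so
$$\mathbb E\sum_J(q-q')\ge\Delta(b_{j+\Delta}-b'_j)-3\lambda L .$$

Define
$$W_j:=\mathbb E\big[(P_1-P_0)\,h(v(\cdot;x_S))\mid N=j\big].$$
Since $h$ is 1-Lipschitz, $|W_j|\le2L$. By convexity of $h$, the right-hand side of (8) is at most
$$\sum_{S'\setminus J}(h(v)-h(v'))+\sum_{S\setminus J}(h(v')-h(v)).$$
Each observation in these sums is independent of one of the two solutions. For the other solution, Lemma 1(iii) allows us to replace the observation by an independent copy at a cost of $\varepsilon$. Hence
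$$\mathbb E\sum_J(q-q')(v-v')\le\Delta(W_j-W_{j+\Delta}+2\varepsilon).$$

Next, we have the pointwise inequality
$$q-q'\le\mathrm e\,q(1-q)+(q-q')(v-v').$$
This is clear when $v-v'\le0$ or $v-v'\geq1$. Otherwise (6) gives $q-q'\le q(1-q')\le \mathrm e\,q(1-q)$. Combining these estimates,
$$\mathrm e\,\zeta_j\ge\Delta(b_{j+\Delta}-b_j')-3\lambda L-\Delta(W_j-W_{j+\Delta}+2\varepsilon).$$

Sum over $j\in\mathcal I_0$. The differences $W_j-W_{j+\Delta}$ telescope to at most $4L\Delta\le\sigma/8$. Using (10), $3\lambda L\le\Delta/4$ and $2\varepsilon\le1/8$, we get
$$\mathrm e\sum_{j\in\mathcal I_0}\zeta_j\ge\Delta\sigma\big(\tfrac34-\tfrac14-\tfrac18-\tfrac18\big)=\Delta\sigma/4 .$$
Thus $\mathbb E\zeta\ge(c_0/\sigma)\sum_{j\in\mathcal I_0}\zeta_j\ge c\sqrt m/L$. □

### A.4 Completion of the Proof

Let $\hat\alpha=\alpha^T_\beta(\hat\pi)\in[-L,L]$ and $\hat x=(\hat\pi,\hat\alpha)$. Put $u=v(\cdot;\hat x)$, $u_t=u(Z_t)$ and $v=v(\cdot;x_S)$. Since
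$$\mathbf 1\{u>K\}\le\varphi(v-2)+\mathbf 1\{u>K\}(1-\varphi(v-2)),$$
the definition of $\Xi$ in Lemma 2 and (6) give
$$T\,p_\gamma(\hat\pi)\le T\,P\varphi(v-2)+\frac{2\mathrm e^4}{K-2}\sum_t(1-q_t)[u_t]^++\Xi.\tag{11}$$

*The second term of (11).* Optimality of $\hat x$ in (1) gives
$$\sum_t[u_t]^+-\sum_t[v_t]^+\le m(\alpha_S-\hat\alpha).$$
Lemma 1(ii) and $r\ge0$ give
$$m(\alpha_S-\hat\alpha)\le\sum_tq_t(u_t-v_t)+r(\hat x).$$
Moreover, $r(\hat x)\le5\lambda L^2$, $[u_t]^+-q_tu_t\ge(1-q_t)[u_t]^+$, and $[v_t]^+-q_tv_t=|v_t|\varphi(-|v_t|)$. Therefore
$$\sum_t(1-q_t)[u_t]^+\le5\lambda L^2+\sum_t|v_t|\varphi(-|v_t|).\tag{12}$$
If $|v_t|\le2\ln T$, the $t$-th summand on the right is at most $4q_t(1-q_t)\ln T$. Otherwise it is at most $2T^{-2}\ln T$. So the sum is at most $4\zeta\ln T+1$. By the choice of $K$, the second term of (11) is at most $\zeta/8+cL^2$.

*The first term of (11).* Let $w_t=\varphi(v_t-1)$, and let $\mathbb E_t$ denote integration over $Z_t$ alone. By Lemma 1(iii), $P\varphi(v-2)\le\mathbb E_tw_t$. By (6), $w_t\le q_t-(1-\mathrm e^{-1})q_t(1-q_t)$. Put $G:=\sum_t(\mathbb E_tw_t-w_t)$. Lemma 1(i) then gives
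$$T\,P\varphi(v-2)\le m-(1-\mathrm e^{-1})\zeta+G .$$

Combining the two estimates, we obtain
$$T\,p_\gamma(\hat\pi)\le m-\zeta/2+G+\Xi+cL^2.\tag{13}$$
We have $\mathbb EG=0$, and Lemma 2 gives $\mathbb E\,\Xi\le cL^2\ln T$. Taking expectations in (13) and applying Lemma 3 proves (4), since $L=4000\Lambda\ln T/\gamma$.

*The variance of $G$.* The operators $D_t:=\mathrm{Id}-\mathbb E_t$ are commuting orthogonal projections. For $s\ne t$, therefore,
$$\mathbb E[D_sw_s\,D_tw_t]=\mathbb E[D_sD_tw_s\,D_sD_tw_t]\le\tfrac12\mathbb E(D_tw_s)^2+\tfrac12\mathbb E(D_sw_t)^2 .$$
Let primes refer to the sample with $Z_s$ redrawn. By (6), (8) and Lemma 1(iii),
$$\sum_{t\ne s}\mathbb E(D_sw_t)^2=\tfrac12\mathbb E\sum_{t\ne s}(w_t-w_t')^2\le\tfrac{\mathrm e^2}{8}\mathbb E\sum_{t\ne s}(q_t-q_t')(v_t-v_t')\le\tfrac{\mathrm e^2\varepsilon}4\mathbb Eq_s\le\mathbb Eq_s .$$
Hence $\mathbb EG^2\le\sum_t\mathbb Ew_t^2+\sum_s\mathbb Eq_s\le2m$.

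By Chebyshev's inequality, $G\le2\sqrt{m/\delta}$ with probability at least $1-\delta/2$. By Lemma 2, $\Xi\le cL^2\ln T+\frac94\ln(2/\delta)$ with probability at least $1-\delta/2$. Since $\ln(2/\delta)\le2\sqrt{m/\delta}$, (13) gives (5). □

## B Proofs of Theorems 2 and 3

**Lemma 4** *Let $\mathcal W$ be a polytope in the Euclidean ball of radius 3. Let $(a_0,a)$ be random, with $|a_0|\le1$ and $\|a\|_2\le2$. For any $B,C>0$, there is a standard model whose feasible portfolios map onto $\mathcal W$ and whose loss is $\frac\Lambda{24}(a_0+a^\top w)$, $w\in\mathcal W$.*

**Proof.** Take $\pi=(C/2,\ Cw/6,\ \pi')$ and $R=-B(a_0/12,\ a/4,\ 0)$. The linear constraints fix the first weight and impose $w\in\mathcal W$. The first two blocks of $\pi$ have squared norm at most $C^2/2$. If $\pi'$ has sufficiently many coordinates, the remaining budget can be spread equally over them with squared norm at most $C^2/2$. □

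We work with the normalized loss $a_0+a^\top w$ and put
$$\gamma':=24\gamma/\Lambda,\qquad k:=\lfloor1/(4\gamma'^2)\rfloor,\qquad d:=k^{-1/2},\qquad\sigma:=\sqrt m .$$
Taking $c_4$ and $c_5$ small ensures that $k$ exceeds any given constant and that
$$d\ge2\gamma',\qquad \Lambda^2/(4608\gamma^2)\le k\le m/16 .$$

**Proof of Theorem 2.** The construction combines $k$ rare scenarios, which the sample may miss, with a continuous loss that absorbs the fluctuation of the tail count. Put
$$\kappa=k/10,\qquad m_0=m-\kappa,\qquad\theta=\kappa/m_0,\qquad F=\tfrac12\arctan .$$
The variables are $y\in[-2,2]$ and $x\in[0,d]^k$, and an observation is a uniform variable $U$ on $[0,1]$.

- If $U\in(1-j/T,\,1-(j-1)/T]$ for some $j\le k$, the observation has type $j$, and its loss is $y+x_j$.
- Otherwise it is *ordinary*, and its loss is $\ell(U)-\theta y-\sum_jx_j/(20m_0)$, where $\ell(U):=F((m_0-TU)/\sigma)$.

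The conditions of Lemma 4 hold. Let $N_j$ count the observations of type $j$, and change variables to
$$\tau=\alpha+\theta y+\sum_j\frac{x_j}{20m_0},\qquad s=\alpha-y .$$
Then $m$ times the objective in (1) equals
$$\Big\{m_0\tau+\sum_{t\ \rm ordinary}[\ell(U_t)-\tau]^+\Big\}+\Big\{\kappa s+\sum_j\big(N_j[x_j-s]^+-x_j/20\big)\Big\}.\tag{14}$$

Let $U_{(i_0)}$ be the order statistic of rank $i_0=\lceil m_0\rceil$, and put $\xi=(m_0-TU_{(i_0)})/\sigma$. Consider the event
$$\mathcal E:=\Big\{\kappa<\sum_jN_j<T-m,\quad 6\gamma'(1+\xi^2)\le1\Big\}.$$
On $\mathcal E$, we first minimize (14) without the bound on $y$. Every minimizer of the first bracket satisfies $-1\le\tau\le F(\xi)$.

In the second bracket, $x_j=d$ is the only optimal value when $N_j=0$. When $N_j\ge1$, the minimum of the $j$-th summand over $x_j$ equals $-N_js$ for $s\le0$ and is at least $-s/20$ for $s>0$. Since $k/20<\kappa<\sum_jN_j$, the only optimal $s$ is $0$.

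All these minimizers satisfy $|y|\le2$. They are therefore exactly the minimizers of the constrained problem, and this includes the pair formed by $\hat\pi$ and its empirical VaR.

A new observation of type $j$ with $N_j=0$ exceeds the VaR by $d>\gamma'$. Also, $F'\ge1/(6(1+\xi^2))$ on $[\xi,\xi+1]$. So a new observation with $TU<TU_{(i_0)}-6\gamma'\sigma(1+\xi^2)$ is ordinary and satisfies $\ell(U)>F(\xi)+\gamma'\geq\tau+\gamma'$. Consequently, on $\mathcal E$,
$$T\,p_\gamma(\hat\pi)\ge Y:=TU_{(i_0)}-6\gamma'\sigma(1+\xi^2)+|\{j:N_j=0\}| .$$

Bernstein's inequality for binomial counts gives $\mathbb P\{|\xi|>t\}\le2\exp(-t^2/(2+2t))$. In particular, $\mathbb E\xi^2\le c$. For small $c_4$, we have $\gamma'\le m^{-1/6}$ and $k\ge m^{1/3}$. Together with Chernoff's bound for $\sum_jN_j$, this gives $\mathbb P(\mathcal E^c)\le c\exp(-c'm^{1/12})$. Since $Y\le2m+\sigma|\xi|$ and $m$ is large, $\mathbb E[Y\mathbf 1_{\mathcal E^c}]\le1$.

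Finally, $\mathbb E\,TU_{(i_0)}=i_0T/(T+1)\ge m_0-1$ and $(1-1/T)^T\ge1/4$. Hence
$$T\,\mathbb E\,p_\gamma(\hat\pi)\ge m-\frac k{10}+\frac k4-c\gamma'\sigma-2 .$$
Here $\gamma'\sigma\le24c_4m^{1/3}$, whereas $k\ge m^{1/3}/(4608c_4^2)$. For small $c_4$, the right-hand side is at least $m+k/10$, which proves the theorem. □

**Proof of Theorem 3.** We use paired scenarios, as in standard lower bounds for agnostic learning. We add a ladder of scenarios that lets the minimizer meet its in-sample allowance at little cost.

Let $\mu_i=2^i\sigma$ for $i=1,\dots,J$, where $J$ is the largest index with $\mu_J\le m/4$. Then $\mu_J>m/8$ and $\sum_i\mu_i\le m/2$. Put
$$\Delta=\sqrt{km}/4\le m/16,\qquad\varrho=m+\Delta-\sum_i\mu_i\ge m/2 .$$
The variables are $x\in[-d,d]^k$ and $y\in\mathbb R^J_+$ with $\sum_iy_i\le1$. Let $\eta(y)=(d/m)\sum_i\mu_iy_i$. The scenarios are as follows.

- For $j\le k$, each of the types $(j,\pm)$ has probability $\varrho/(kT)$ and loss $\eta(y)+d\pm x_j$.
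- For $i\le J$, type $i$ has probability $\mu_i/T$ and loss $\eta(y)+1-y_i$.
- With the remaining probability, the loss is $\eta(y)$.

The first two groups have total probability at most $2m/T\le1$, and Lemma 4 applies. Let $N_{j\pm}$ and $N_i$ be the sample counts, and define
$$H:=\sum_j\min\{N_{j+},N_{j-}\}+\sum_iN_i .$$

The difference $N_{j+}-N_{j-}$ has mean zero, variance $s=2\varrho/k\ge m/k\ge1$, and fourth moment at most $4s^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt s/2$. Hence
$$\mathbb EH\le\varrho-\sqrt{km}/4+\sum_i\mu_i=m .$$
Redrawing one observation changes $H-N_i$ by at most one, and only if the old or the new observation belongs to the first two groups. The Efron–Stein inequality thus gives $\operatorname{Var}(H-N_i)\le2m$. By Chebyshev's inequality,
$$\mathbb P\{H-N_i>m\}\le2m/\mu_i^2=2\cdot4^{-i}.$$
Let $i^*$ be the least $i\le J$ with $H-N_i\le m$. It exists with probability at least $1-128/m$, and
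$$\mathbb E[\mu_{i^*};\ i^*\text{ exists}]\le2\sigma+\sum_{i\ge2}2^i\sigma\cdot2\cdot4^{1-i}=6\sigma .$$

Suppose that $i^*$ exists. Choose $y_{i^*}=1$, and choose each $x_j=\pm d$ so that the more frequent type of the pair has loss $\eta(y)$. Only $H-N_{i^*}\le m$ observations then have a loss above $\eta(y)$. The minimal VaR is therefore at most $d\mu_{i^*}/m\le d/4$.

Every loss of a VaR minimizer $(\hat x,\hat y)$ is at least $\eta(\hat y)$, so $\sum_i\mu_i\hat y_i\le\mu_{i^*}$. Its VaR plus $\gamma'$ is at most $3d/4$, which is less than both $d$ and $1/2$. In each pair, at least one type has loss at least $d$ and is a breach. Each type $i$ with $\hat y_i\le1/2$ is also a breach, and the remaining types $i$ have $\sum\mu_i\le2\mu_{i^*}$. Thus
$$T\,p_\gamma(\hat\pi)\ge\varrho+\sum_i\mu_i-2\mu_{i^*}=m+\Delta-2\mu_{i^*} .$$
Taking expectations gives
$$T\,\mathbb E\,p_\gamma(\hat\pi)\ge(m+\Delta)(1-128/m)-12\sigma\ge m+\Delta/2$$
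for large $k$. Since $\Delta\ge c\Lambda\sqrt m/\gamma$, the theorem follows. □
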